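# ZZ-Nets Beyond Two Views: Stable Universal Networks for Many Independently Rotated Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions of $k$ corresponding point clouds, each with $m$ points, that are permuted together but rotated independently. We first determine how many clouds the ZZ-net architecture can handle: it is universal for two, and it fails for three at every depth. We then give a universal architecture for any number of clouds. It rests on a bi-Lipschitz invariant whose distortion, dimension and running time are polynomial in both $m$ and $k$. We show that polynomial growth of the distortion is unavoidable.

The invariant extends to clouds in any fixed dimension, and to graph eigenvectors up to signs.

## 1. Introduction

Tracking $m$ points through $k$ images produces $k$ planar clouds in correspondence. The order of the tracks carries no information, and each camera has its own roll angle. A network for such data should therefore respect one common permutation and $k$ separate rotations. The same symmetry occurs in graph learning, where $k$ eigenvectors share an ordering of the vertices but each has its own sign or phase.

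**Equivariance.** Identify the plane with $\mathbb C$ and its rotations with the unit circle $\mathbb S$. A *$k$-view cloud* is a tuple $\mathbf Z=(Z^1,\dots,Z^k)$ of vectors in $\mathbb C^m$. Let $\mathcal R_k(m)$ be the space of continuous complex functions with
$$f(\theta_1\pi^*Z^1,\dots,\theta_k\pi^*Z^k)=\theta_1f(\mathbf Z),\qquad \theta\in\mathbb S^k,\ \pi\in S_m .$$
Bökman, Kahl and Flinth [7] introduced ZZ-nets for $k=1,2$. They proved universality for one cloud, and for two clouds on a restricted domain. Their proofs use one point as an anchor that fixes all rotations. This breaks down when no point is away from the origin in every view, as can happen when missing observations are stored as zeros. Trying a separate anchor in each view takes $m^k$ attempts.

We therefore ask: *how many views can a ZZ-net handle, and must a continuous universal architecture pay exponentially for more?*

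Our contributions are the following. ZZ-nets handle exactly two views (Theorem 1). Nevertheless, no exponential cost is needed. Our main result is an invariant, computable in polynomial time, that preserves distances between $k$-view clouds up to a polynomial factor (Theorem 2). It gives a universal architecture for every $k$ (Theorem 3). The factor cannot be made subpolynomial (Proposition 4).

### 1.1 Related work

The closest work is that of Hordan, Dym and Seppelt [16], who treat signs in place of rotations. They show that no fixed level of the Weisfeiler–Leman hierarchy separates all multigraphs with simple spectrum. That hierarchy bounds networks of fixed tensor order. They also give a polynomial-time canonical form for eigenvectors up to signs and permutation, in the tradition of Babai, Grigoryev and Mount [2]. It uses exact ties and lexicographic sorting, and is discontinuous. Averaging over signs [21] is continuous but takes $2^k$ evaluations. To our knowledge, no *continuous* complete invariant with cost polynomial in $m$ and $k$ has appeared, even for signs.

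Bi-Lipschitz invariants are known for rotations alone [4, 6, 11], and for permutations alone with distortion $O(m^2)$ [13]. Sverdlov, Rosen and Dym [22] treat both symmetries for a single cloud, by running over anchors. General embedding theorems for orbit spaces [6, 14] give neither polynomial distortion nor an efficient algorithm here. Max filters [8] require solving the alignment problem itself.

We use several existing ideas. Averaging canonical forms to regain continuity comes from Dym, Lawrence and Siegel [12], and shifted grids at several scales are standard in metric embeddings [17]. Our discrete subroutine adapts the approach of [2] using an algorithm of Babai and Luks [3]. Our examples are twisted gadgets in the style of Cai, Fürer and Immerman [9]. The lower bound applies the Fourier method of Khot and Naor [18] to the gadget encoding of [16].

**Notation.** We write $[m]=\{0,\dots,m-1\}$ and $[\pi^*Z]_i=Z_{\pi^{-1}(i)}$. On tensors, $\pi^*$ acts on every point index. An unmarked norm is the Euclidean or Frobenius norm. Density refers to uniform convergence on compact sets. Real activation functions are continuous and not polynomials, and output layers are linear.

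## 2. Approximating functions in $\mathcal R_k(m)$ with ZZ-nets

We recall the parallel architecture of [7], with $k$ input clouds.

**Weight units.** The input channels are the tensors $Z^j\otimes\overline{Z^j}$. Early layers alternate real-affine $S_m$-equivariant maps of 2-tensors with an activation on real and imaginary parts. Row sums then produce vectors. Late layers of the same kind turn these into $\alpha^+\in\mathbb C^m$.

**Vector units.** These act on one view. They alternate complex-linear $S_m$-equivariant maps with the entrywise map $\rho_{\mathbb C}(z)=\mathrm{ReLU}(|z|-\eta)z/|z|$, where $\rho_{\mathbb C}(0)=0$. The output is $\psi^+\in\mathbb C^m$.

The class $\mathcal{NR}^+_k(m)$ consists of the networks $\sum_i\alpha^+(\mathbf Z)_i\,\psi^+(Z^1)_i$. A deep *ZZ-net* repeatedly replaces each view by channels of the form $(\alpha^+_i\psi^+_i)_i$, where the weight units see all channels of all views. It ends by summing a channel of the first view.

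For two clouds, [7] proves density on sets where $a|z^1_i|\le|z^2_i|$ for all $i$, with $a>0$ fixed. It also shows that a smaller architecture is not dense on the whole space. The case of $\mathcal{NR}_2^+(m)$ on the whole space is not decided there.

**Theorem 1.**

(i) *$\mathcal{NR}_2^+(m)$ is dense in $\mathcal R_2(m)$ for every $m$.*

(ii) *For $k\ge3$ and $m\ge9$, there are a cloud $\mathbf Z_\star$ and a function $f\in\mathcal R_k(m)$ such that $f(\mathbf Z_\star)=1$, while every ZZ-net vanishes at $\mathbf Z_\star$.*

The proof is in Section A.2. With two views, either some point is nonzero in both and can act as an anchor for all the others, or the views do not interact. Three views can overlap pairwise without having a common point. Going around this triangle can create a twist that the network does not detect.

## 3. A universal architecture for $\mathcal R_k(m)$

### 3.1 A bi-Lipschitz invariant

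We now let each view be an $m\times d$ matrix whose rows are the points. The group $G$ is $U(d)$ for complex matrices, and $O(d)$ or $SO(d)$ for real ones. Planar clouds are the case $U(1)$, and eigenvectors up to signs are the case $O(1)$. Put
$$\operatorname{dist}(\mathbf Z,\mathbf W)^2=\min_{\pi\in S_m}\ \sum_{j=1}^k\ \min_{g\in G}\|Z^j-\pi^*W^jg\|^2 .$$

**Theorem 2.** *Fix $d$ and $G\in\{U(d),O(d),SO(d)\}$. For all $m,k$ there is a map $\Phi$ from $k$-view clouds to $\mathbb R^N$ such that, for all $\mathbf Z,\mathbf W$,*
$$\operatorname{dist}(\mathbf Z,\mathbf W)\le\|\Phi(\mathbf Z)-\Phi(\mathbf W)\|\le D\operatorname{dist}(\mathbf Z,\mathbf W),\tag{1}$$
*with $N$ and $D$ polynomial in $m$ and $k$. On rational input, $\Phi$ can be evaluated to within $2^{-b}$ in deterministic time polynomial in $b$ and the input length. For $U(d)$ and $O(d)$, one can take $N=8k^3m^6$ and $D=700k^3m^7$.*

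No genericity is assumed. Points may vanish or coincide, and a cloud may have exponentially many exact or approximate symmetries. We describe $\Phi$ for $U(d)$ and $O(d)$ here, and treat $SO(d)$ in Section A.5.

**Removing rotations.** Replace each view by $P(Z)=(ZZ^*)^{1/2}$, a positive semidefinite matrix of rank at most $d$. In the plane this is the normalized ZZ-tensor $Z\otimes\overline Z/\|Z\|$. We identify Hermitian matrices with real matrices through the isometry $Q\mapsto\operatorname{Re}Q+\operatorname{Im}Q$. The cloud becomes a vector $x\in\mathbb R^n$, $n=km^2$, whose coordinates are permuted by $S_m$.

**Choosing scales.** Sort the coordinates of $x$ and call the $n-1$ consecutive differences its *gaps*. Let $s_a(x)$ be the sum of the $a$ smallest gaps, with $s_0=0$. For $t\in[0,1)$ and $s>0$, let $\lambda_t(s)$ be the largest $\lambda\in2^{\mathbb Z}$ with $(1+t)\lambda\le s$. Put $\lambda_t(0)=0$ and
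$$\Lambda_t(x)=\{\lambda_t(s_a(x)):1\le a\le n-1\}\setminus\{0\}.$$

**Taking snapshots.** For a Hermitian $Q$ with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, let
$$R(Q)=(Q-\nu I)_+,\qquad \nu=\max(\mu_{d+1},0),$$
with $\nu=0$ if $m\le d$. Here $(\cdot)_+$ sets negative eigenvalues to zero. We apply $R$ to each view. With $\kappa=3m$, the *snapshot* at scale $\lambda$ is
$$y_{t,\lambda}(x)=R\big(h\lfloor x/h+t\rfloor\big),\qquad h=\lambda/(4\kappa),\tag{2}$$
where the shift and the floor act entrywise. Let $Y_t(x)$ list the snapshots for $\lambda\in\Lambda_t(x)$, from coarse to fine.

**Labelling.** Choose a permutation $\sigma(Y_t(x))$ that brings every initial segment of this list into a canonical form (Section A.4). Apply it to the unrounded vector:
$$c_t(x)=\sigma(Y_t(x))^*x .\tag{3}$$

**Averaging.** With $L=8n^2$, let $\Phi(\mathbf Z)=F(x)$, where
$$F(x)=\Big(4n\int_{l/L}^{(l+1)/L}c_t(x)\,dt\Big)_{l\in[L]} .\tag{4}$$

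*Proof sketch.* Two inputs at distance $\epsilon$ disagree at scale $\lambda$ only for a set of $t$ of measure about $\epsilon/\lambda$. If their first disagreement is at that scale, their labellings differ by an approximate symmetry, which moves $x$ by about $\lambda$. The two factors of $\lambda$ cancel, and only $O(n)$ scales occur. This gives the upper bound.

For the lower bound, $c_t(x)$ has few jumps in $t$. Most of the averages in (4) are therefore rescaled permutations of $x$ itself.

Finally, rounding destroys the low rank of the views, and $R$ restores it. The symmetries of a snapshot then act through a product of finite subgroups of $U(d)$, which makes labelling possible in polynomial time. Sections A.3–A.5 give the full proof.

### 3.2 The network

Return to planar clouds. To mark the point $i$, append the basis vector $e_i$ as an extra view. With $\Phi$ the invariant for $k+1$ views and $\alpha:\mathbb R^N\to\mathbb C$ a fully connected network, define
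$$\Psi(\mathbf Z)=\sum_{i\in[m]}\alpha\big(\Phi(\mathbf Z,e_i)\big)\,z_i^1 .\tag{5}$$

**Theorem 3.** *For all $k$ and $m$, the networks (5) form a dense subset of $\mathcal R_k(m)$.*

The proof is in Section A.1. The network keeps the weighted-centroid form of [7]. It makes $m$ calls to $\alpha$ and $m$ calls to the parameter-free map $\Phi$. As in any universality theorem, the size of $\alpha$ depends on the target and the accuracy.

### 3.3 Limitations of the architecture

For rotations alone, the map $P$ has distortion at most $\sqrt2$ for any number of views. Adding permutations forces a polynomial loss, however much computation is allowed.

**Proposition 4.** *There is an absolute constant $c>0$ such that every Hilbert-space-valued map satisfying (1) on planar $k$-view clouds has $D\ge c\sqrt{\min(k,m)}$.*

See Section A.6. A large gap remains between this bound and Theorem 2. The exponent of our running time also grows with $d$. We report no experiments and do not claim that the construction is practical as it stands.

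## 4. Conclusions

ZZ-nets are universal for two independently rotated clouds and not for three. For any number of clouds, continuity, completeness and polynomial cost can still be achieved together, with distances preserved up to a polynomial factor. The optimal exponents in the distortion remain open.

## A. Proofs

### A.1 Proof of Theorem 3

We prove a criterion that will also serve for Theorem 1. Call continuous maps $u_i:(\mathbb C^m)^k\to\mathbb R^N$, $i\in[m]$, a *pointed descriptor* if
$$u_i(\mathbf Z)=u_{i'}(\mathbf W)\iff \mathbf W=\theta\pi^*\mathbf Z\text{ for some }\theta\in\mathbb S^k\text{ and some }\pi\text{ with }\pi(i)=i'.$$

**Lemma 5.** *For a pointed descriptor, the functions $\sum_i\alpha(u_i(\mathbf Z))z_i^1$, with $\alpha$ a fully connected network, form a dense subset of $\mathcal R_k(m)$.*

*Proof.* The implication from right to left shows that these functions lie in $\mathcal R_k(m)$. Fix $f\in\mathcal R_k(m)$ and a compact set $K$. For $\eta>0$ put
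$$\gamma_i(\mathbf Z)=\frac{f(\mathbf Z)\overline{z_i^1}}{\|Z^1\|^2+\eta},\qquad\text{so that}\qquad\sum_i\gamma_i(\mathbf Z)z_i^1=\frac{\|Z^1\|^2}{\|Z^1\|^2+\eta}f(\mathbf Z).$$
Equivariance forces $f=0$ where $Z^1=0$. By continuity, the sum tends to $f$ uniformly on $K$ as $\eta\to0$.

The map $(\mathbf Z,i)\mapsto\gamma_i(\mathbf Z)$ is constant on the fibres of $(\mathbf Z,i)\mapsto u_i(\mathbf Z)$. On the compact set $K\times[m]$, the latter is a quotient map onto its image. So $\gamma_i$ is a continuous function of $u_i$, the same function for every $i$. A network approximates it uniformly [19]. ∎

By (1), $u_i(\mathbf Z)=\Phi(\mathbf Z,e_i)$ is a pointed descriptor. Thus Theorem 3 follows from Theorem 2. ∎

### A.2 Proof of Theorem 1

**Part (i).** Write the views as $Z,X$ and put $\xi_{ip}=(z_i\overline z_p,\,x_i\overline x_p)$. Let $\chi$ and $\chi'$ list all monomials of degree at most $m$ in the real coordinates of their arguments. Define
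$$u_i=\sum_p\chi'\Big(\xi_{ip},\ \xi_{pp},\ \sum_q\chi(\xi_{qp})\Big).$$
These vectors are rotation invariant and permutation equivariant. Power sums of degree at most $m$ determine a multiset of $m$ vectors. Hence $u_i$ determines the multiset, over $p$, of the *records*
$$\big(\xi_{ip},\ (|z_p|^2,|x_p|^2),\ \{\!\{\xi_{qp}:q\in[m]\}\!\}\big).$$
To show that $u$ is a pointed descriptor, we recover the multiset of pairs $(z_q,x_q)$ together with the marked pair $(z_i,x_i)$, up to one rotation of each view.

Suppose some record has $z_p\neq0$ and $x_p\ne0$. Dividing the two components of its entries $\xi$ by $|z_p|$ and $|x_p|$ gives exactly this information.

Otherwise, every pair has a zero entry. A record with $z_p\ne0$ gives $z_i$ and the multiset of entries of $Z$, up to a common rotation. If there is no such record, then $Z=0$. The same applies to $X$. The pairs are then $(z,0)$ and $(0,x)$ for the nonzero entries, completed by copies of $(0,0)$. So $u$ is a pointed descriptor.

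The maps $T\mapsto(T_{pp})_{ip}$ and $T\mapsto(\sum_qT_{qp})_{ip}$ are linear and equivariant. By [19], the early layers also approximate any continuous entrywise function of their channels. They therefore approximate the summand of $u_i$, and the row sum gives $u_i$. The late layers apply $\alpha$ entrywise. Take the identity as the vector unit and apply Lemma 5.

**Part (ii).** Let $\zeta$ be a primitive cube root of unity. The cloud $\mathbf Z_\star$ has three *cells* $A,B,C$, each with three points indexed by $s\in\mathbb Z/3$. Their positions in the first three views are
$$A_s=(\zeta^s,\zeta^s,0),\qquad B_s=(0,\zeta^s,\zeta^s),\qquad C_s=(\zeta^s,0,\zeta^{-s}).$$
Further views are zero. Further points are zero in all views, and each is a cell by itself.

*Claim 1: some $f\in\mathcal R_k(m)$ has $f(\mathbf Z_\star)=1$.* A symmetry $(\theta,\pi)$ of $\mathbf Z_\star$ preserves $A$, $B$ and $C$, because their zero patterns differ. These cells give, respectively,
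$$\theta_1=\theta_2\text{ and }\theta_1^3=1,\qquad\theta_2=\theta_3,\qquad\theta_3=\overline{\theta}_1.$$
Thus $\theta_1^2=\theta_1^3=1$, so $\theta_1=1$. Consequently $\theta\pi^*\mathbf Z_\star\mapsto\theta_1$ is a well-defined continuous function on the orbit. Extend it to a continuous $f_0$ by Tietze's theorem. Let $f(\mathbf Z)$ be the Haar average of $\overline\theta_1f_0(\theta\pi^*\mathbf Z)$.

*Claim 2: every ZZ-net vanishes at $\mathbf Z_\star$.* Call a vector *flat* if it is constant on each cell. Call a channel of view $j$ *regular* if it is the entrywise product of $Z_\star^j$ with a flat vector. Regular channels sum to zero. Equivariant complex-linear maps have the form $v\mapsto av+b(\sum_iv_i)\mathbf 1$, so they preserve regularity. So does $\rho_{\mathbb C}$.

Call a 2-tensor *blind* if its block on each pair of cells $(U,V)$, with indices $(s,s')$,

- depends only on $s+s'$ when $\{U,V\}=\{B,C\}$;
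- depends only on $s-s'$ for the other pairs from $\{A,B,C\}$;
- is constant when $U$ or $V$ is a one-point cell.

From the displayed positions, $v\otimes\overline v$ is blind for every regular $v$. Blindness is preserved by transposition and by entrywise functions of several channels. The diagonal, row sums and column sums of a blind tensor are flat. Copying a flat vector along rows, along columns or onto the diagonal gives a blind tensor.

Every equivariant affine layer is built from these operations, total sums and constants [20]. Hence weight units with regular inputs have flat outputs. By induction on depth, all channels of all views are regular. The final sum is zero. ∎

### A.3 Stability of the averaged labellings

Let $S_m$ act on $\mathbb R^n$ by permuting coordinates, and let $\mathcal X\subseteq\mathbb R^n$ be invariant. We use only two properties of $R$ and $\sigma$.

**(R)** The map $R:\mathbb R^n\to\mathbb R^n$ is equivariant. For an integer $\kappa\ge1$, it satisfies $\|R(y)-x\|_\infty\le\kappa\|y-x\|_\infty$ for all $x\in\mathcal X$ and $y\in\mathbb R^n$.

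**(C)** The permutation $\sigma(Y)$ is defined for all finite lists $Y$ in the image of $R$. If the first $r$ terms of $Y$ and $Y'$ agree up to one common permutation, then the first $r$ terms of $\sigma(Y)^*Y$ and $\sigma(Y')^*Y'$ are equal.

**Proposition 6.** *Assume (R) and (C), and define $F$ by (2)–(4). For $x,x'\in\mathcal X$ and $\delta=\min_\pi\|x-\pi^*x'\|$,*
$$\delta\le\|F(x)-F(x')\|\le160\kappa n^3\delta .$$

*Proof.* If $s=2^j(1+u)$ with $0\le u<1$, then $\lambda_t(s)$ equals $2^j$ for $t\le u$ and $2^{j-1}$ for $t>u$. Hence
$$\lambda_t(s)\le s\le4\lambda_t(s),\qquad\int_0^1\lambda_t(s)\,dt=s/2.\tag{6}$$
Rounding in (2) moves each coordinate by less than $h$. So (R) gives
$$\|y_{t,\lambda}(x)-x\|_\infty<\lambda/4.\tag{7}$$

**Step 1: Symmetries of coarse snapshots.** Let $\beta\ge0$, and suppose $\pi$ fixes $y_{t,\lambda}(x)$ for every $\lambda\in\Lambda_t(x)$ with $\lambda>\beta$. We claim that
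$$\Delta:=\|\pi^*x-x\|_\infty\le4\beta.$$
Let $a\ge0$ be the largest index with $\lambda_t(s_a)\le\beta$. By (6), it suffices to show $\Delta\le s_a$.

The number $\Delta$ is a difference of two coordinates of $x$, so it is a sum of consecutive gaps. If all of them are among the $a$ smallest, we are done. Otherwise $a<n-1$ and $\Delta\ge s_{a+1}-s_a$. Since $\pi$ fixes the snapshot at scale $\lambda_t(s_{a+1})$, (6) and (7) give $2\Delta<s_{a+1}$. Subtracting the two inequalities yields $\Delta<s_a$.

**Step 2: Invariance.** Put $Y=Y_t(x)$. The scales are invariant and (2) is equivariant, so $Y_t(\pi^*x)=\pi^*Y$. By (C), the permutation $\sigma(Y)^{-1}\sigma(\pi^*Y)\pi$ fixes $Y$. By Step 1 with $\beta=0$, it fixes $x$. Therefore $c_t(\pi^*x)=c_t(x)$.

**Step 3: Few jumps.** Each $\lambda_t(s_a)$ changes at most once as $t$ varies. Thus $\Lambda(x)=\bigcup_t\Lambda_t(x)$ has at most $2(n-1)$ elements. At each of these scales, each rounded coordinate changes at most once. So $t\mapsto c_t(x)$ is a step function with at most
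$$(n-1)+2n(n-1)<2n^2$$
breakpoints.

**Step 4: The lower bound.** At least $4n^2$ of the $8n^2$ open intervals in (4) contain no breakpoint of $x$ or $x'$. On each of them, $c_t(x)$ and $c_t(x')$ are fixed permutations of $x$ and $x'$. The corresponding components of $F$ differ by at least $4n\delta/L=\delta/(2n)$. Summing squares gives $\|F(x)-F(x')\|\ge\delta$.

**Step 5: The upper bound.** By Step 2 we may assume $\|x-x'\|=\delta$. Put $\epsilon=\|x-x'\|_1\le\sqrt n\,\delta$ and
$$\beta(t)=2\sum_{a=1}^{n-1}\big|\lambda_t(s_a(x))-\lambda_t(s_a(x'))\big|+\sum_{\lambda\in\Lambda(x)}\lambda\,\mathbf 1\big[y_{t,\lambda}(x)\ne y_{t,\lambda}(x')\big].$$
Two distinct elements of $2^{\mathbb Z}\cup\{0\}$ differ by at least half the larger one. Hence $Y_t(x)$ and $Y_t(x')$ have the same scales above $\beta(t)$, and the same snapshots at those scales.

Let $\sigma,\sigma'$ be the labellings of the two lists. By (C), $\sigma^{-1}\sigma'$ fixes this common initial segment. Step 1 gives
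$$\|c_t(x)-c_t(x')\|_\infty\le\|\sigma^*x-\sigma'^*x\|_\infty+\epsilon\le4\beta(t)+\epsilon.\tag{8}$$

Sorting does not increase $\ell_1$ distances, so the vectors of gaps differ by at most $2\epsilon$ in $\ell_1$. Thus $|s_a(x)-s_a(x')|\le2\epsilon$. Since $\lambda_t(s)$ is monotone in $s$, (6) shows that the first term of $\beta$ has integral at most $2(n-1)\epsilon$.

The set of $t\in[0,1)$ with $\lfloor u+t\rfloor\ne\lfloor u'+t\rfloor$ has measure at most $|u-u'|$. The snapshots at scale $\lambda$ therefore differ on a set of measure at most $4\kappa\epsilon/\lambda$. So the second term of $\beta$ has integral at most $8\kappa(n-1)\epsilon$.

Together, $\int\beta\le10\kappa(n-1)\epsilon$, and the right side of (8) has integral at most $40\kappa n\epsilon$. Finally,
$$\|F(x)-F(x')\|\le4n\int_0^1\|c_t(x)-c_t(x')\|\,dt\le4n\cdot\sqrt n\cdot40\kappa n\epsilon\le160\kappa n^3\delta.\qquad∎$$

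### A.4 Labelling lists of low-rank matrices

We use two published theorems.

*Jordan's theorem* [10, §36]. Every finite subgroup of $U(d)$ has an abelian normal subgroup of index at most a constant $J(d)$.

*String canonization* [3]. For each fixed $w$, a deterministic polynomial-time algorithm does the following. Its input is an ordered set $\Omega$, a string $v:\Omega\to\mathbb N$, and generators of a group $H\le\mathrm{Sym}(\Omega)$ whose nonabelian composition factors have order at most $w$. It returns $g\in H$ such that $gv$ is the same for all strings in the $H$-orbit of $v$. It also returns at most $|\Omega|^2$ generators of the stabilizer of $v$ in $H$.

A *block* is a positive semidefinite $m\times m$ matrix $Q$ of rank at most $d$. Two indices are *twins* if their rows are equal. For use with $SO(d)$, a block may also carry a tensor of order $d$ whose entries depend only on the twin classes of the indices. We order complex numbers lexicographically.

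**Lemma 7.** *For fixed $d$, lists of blocks admit a labelling $\sigma$ with property (C). It is computable in polynomial time, given comparisons between entries of the same block.*

*Proof.* **Step 1: One block.** Suppose $Q$ has $p$ twin classes. Call $I\in[m]^d$ *separating* if any two distinct rows differ in the columns $I$. Any tuple of columns spanning the column space is separating.

Ordering the rows by their restrictions to such an $I$ gives a surjection $\ell_I:[m]\to[p]$ whose fibres are the twin classes. The block is the pullback under $\ell_I$ of a block on $[p]$. Let $\widehat Q$ be the lexicographically least block obtained in this way, including the tensor if there is one. It depends only on the $S_m$-orbit of $Q$.

Let $A\le S_p$ be the automorphism group of $\widehat Q$. The surjections $\ell:[m]\to[p]$ that pull $\widehat Q$ back to $Q$ form one $A$-orbit. The matrix $\widehat Q$ is the Gram matrix of $p$ distinct vectors spanning a space of dimension at most $d$. Hence $A$ embeds in $U(d)$. An automorphism is determined by the image of a separating tuple, so $A$ can be listed by testing at most $m^d$ candidates.

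**Step 2: A list.** For blocks $Q_1,Q_2,\dots$, compute $\widehat Q_r$, $A_r$ and one surjection $\ell_r$ as above. Let $M_r$ be the multiset of words
$$(\ell_1(i),\dots,\ell_r(i)),\qquad i\in[m],$$
and let $H_r$ be its stabilizer in $A_1\times\dots\times A_r$. We adjust the surjections inductively so that $M_r$ and a list of generators of $H_r$ depend only on the orbit of $(Q_1,\dots,Q_r)$. The case $r=0$ is trivial.

Let $B$ be the ordered set of distinct words in $M_{r-1}$. The multiplicities in $M_r$ form a string on $\Omega=B\times[p_r]$, which has at most $m^2$ elements. The group $H_{r-1}\times A_r$ acts faithfully on $\Omega$, because every $\ell_q$ is onto.

The kernels of the projections onto initial factors give this group a normal series whose quotients embed in the groups $A_q$. By Jordan's theorem, its nonabelian composition factors have order at most $J(d)$.

Canonize the string and apply the resulting group element to $\ell_1,\dots,\ell_r$. This leaves $M_1,\dots,M_{r-1}$ unchanged. Run the algorithm again on the canonical string to obtain generators of its stabilizer. That stabilizer is $H_r$, since an element preserving $M_r$ preserves $M_{r-1}$.

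Now suppose two lists have their first $r$ blocks in the same orbit. They have the same $\widehat Q_q$ and $A_q$ for $q\le r$. Before canonization, their multisets $M_r$ differ by an element of $A_1\times\dots\times A_r$. By induction they have the same $M_{r-1}$, so this element lies in $H_{r-1}\times A_r$. The canonical strings therefore agree, and so do the computed generators. This completes the induction.

**Step 3: The permutation.** After the last block, let $\sigma$ sort the $m$ words lexicographically, breaking ties by index. Their prefixes of length $r$ then list $M_r$ in sorted order. This list and $\widehat Q_1,\dots,\widehat Q_r$ determine $\sigma^*Q_1,\dots,\sigma^*Q_r$. This proves (C). ∎

### A.5 Proof of Theorem 2

For $G=U(d)$ or $O(d)$, it is known [1, 4, 11] that all $m\times d$ matrices satisfy
$$\min_{g\in G}\|Z-Wg\|\le\|P(Z)-P(W)\|\le\sqrt2\,\min_{g\in G}\|Z-Wg\|.\tag{9}$$

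**Step 1: The groups $U(d)$ and $O(d)$.** Let $\mathcal X$ consist of the $k$-tuples of positive semidefinite matrices of rank at most $d$. The map $R$ is equivariant and takes values in $\mathcal X$. Reading each snapshot as $k$ consecutive blocks, we obtain (C) from Lemma 7.

For (R), let $P$ be a view of $x\in\mathcal X$ and $Q$ the same view of $y$. Put $\eta=\|Q-P\|_{\rm op}\le m\|y-x\|_\infty$. By Weyl's inequality, $\nu\le\eta$ and every eigenvalue of $Q$ is at least $-\eta$. So $R$ changes each eigenvalue by at most $\eta$, and
$$\|R(Q)-P\|_{\rm op}\le2\eta.\tag{10}$$
Each real coordinate of $R(Q)-P$ is then at most $2\sqrt2\,\eta$ in absolute value. Thus (R) holds with $\kappa=3m$.

Proposition 6 and (9) give (1), with $N=nL=8k^3m^6$ and
$$D=\sqrt2\cdot160\cdot3m\cdot(km^2)^3\le700k^3m^7.$$

**Step 2: The group $SO(d)$.** If $m<d$, the orbits are those of $O(d)$. For $m\ge d$ we add scaled Plücker coordinates, an idea used in [6]. Write $Z=VS$, where $V$ has orthonormal columns and $S=(Z^TZ)^{1/2}$. Let $s(Z)$ be the least singular value, and put
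$$\omega(Z)=s(Z)\,{\wedge}V,\qquad {\wedge}V=\big(\det V_I/\sqrt{d!}\big)_{I\in[m]^d}.$$
Here $V_I$ consists of the rows indexed by $I$. This is well defined because $V$ is unique when $s(Z)>0$. We have $\|\omega(Z)\|=s(Z)$ and $\omega(Zg)=\det(g)\,\omega(Z)$ for $g\in O(d)$.

For matrices with columns of norm at most one, replacing one column at a time gives
$$\|{\wedge}V-{\wedge}V'\|\le\sqrt d\,\|V-V'\|.\tag{11}$$
If $W=V'S'$, then $(V-V')S=Z-W-V'(S-S')$. Applying (9) to the transposes gives $s(Z)\|V-V'\|\le3\|Z-W\|$. Since $s$ is 1-Lipschitz, $\omega$ is $4\sqrt d$-Lipschitz.

Next choose $g\in O(d)$ with $\|Z-Wg\|\le\|P(Z)-P(W)\|$. If $\det g=-1$, then
$$2s(Z)\le\|\omega(Z)-\omega(Wg)\|+\|\omega(Z)-\omega(W)\|,$$
and reflection in a least singular direction moves $Z$ by $2s(Z)$. For either sign of $\det g$, we obtain
$$\min_{g\in SO(d)}\|Z-Wg\|\le(1+4\sqrt d)\|P(Z)-P(W)\|+\|\omega(Z)-\omega(W)\|.$$
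So $(P,\omega)$ satisfies (9) for $SO(d)$, with constants depending only on $d$.

Now take $n=k(m^2+m^d)$. Let $\mathcal X$ consist of the $k$-tuples of pairs $(P(Z),\tau\omega(Z))$ with $0\le\tau\le1$. Given a pair $(Q,T)$, first replace $Q$ by its real part. Then map it to $(R(Q),\Pi^{\otimes d}T)$, where $\Pi$ projects orthogonally onto the range of $R(Q)$. This map is equivariant. Twins of $R(Q)$ have equal rows in $\Pi$, so the result is a block and Lemma 7 applies.

By (11) and $P(Z)=VSV^T$,
$$\begin{aligned}\|\Pi^{\otimes d}T-\tau\omega(Z)\|&\le\|T-\tau\omega(Z)\|+\sqrt d\,s(Z)\|(I-\Pi)V\|\\&\le\|T-\tau\omega(Z)\|+\sqrt d\,\|(I-\Pi)P(Z)\|\\&\le\|T-\tau\omega(Z)\|+\sqrt d\,\|P(Z)-R(Q)\|.\end{aligned}$$
With (10), this gives (R) for a $\kappa$ polynomial in $m$. Proposition 6 yields (1) after rescaling $F$.

**Step 3: Running time.** Since $F$ has a polynomial Lipschitz constant on $\mathcal X$, it suffices to evaluate it at a nearby rational point of $\mathcal X$.

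For each view, approximate $Z(Z^*Z)^{-1/4}$ by a rational matrix $Y$, using the pseudoinverse if needed. This requires only the spectral decomposition of a $d\times d$ matrix. Then $Z'=Y(Y^*Y)^{1/2}$ is close to $Z$, and $P(Z')=YY^*$ is rational. For $SO(d)$, the tensor $\omega(Z')$ is a nonnegative multiple of $(\det Y_I)_I$, and we round that multiple down to a nonnegative rational. Polynomially many bits suffice throughout.

For rational $x$, the scales, breakpoints and rounded matrices are rational and have polynomial bit length. By Step 3 of Proposition 6, the integrals (4) are finite sums requiring at most $2n^2$ calls to Lemma 7. Each call involves fewer than $kn$ blocks.

It remains to compare entries within a block. Let $Q$ be a rational Hermitian matrix with minimal polynomial $\chi$. Its spectral projection for an eigenvalue $\mu$ is $\Pi_\mu=q(Q)/q(\mu)$, where $q(X)=\chi(X)/(X-\mu)$. The sums
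$$R(Q)=\sum_{\mu>\nu}(\mu-\nu)\Pi_\mu,\qquad\Pi=\sum_{\mu>\nu}\Pi_\mu$$
have at most $d$ terms. Each comparison is therefore a sign test for a rational expression of polynomial size in at most $d+1$ real roots of $\chi$. For a fixed number of real algebraic numbers, such tests take polynomial time [5]. ∎

### A.6 Proof of Proposition 4

We use Gallager's codes [15]. There is $\gamma>0$ such that, for every large $q$ divisible by $6$, some binary $(q/2)\times q$ matrix has three ones in each column, and every set of at most $\gamma q$ of its columns is linearly independent over $\mathbb F_2$. The column supports are $q$ distinct triples $e\subseteq\{1,\dots,q/2\}$.

Take the largest such $q\le\min(2k,m/4)$. Since $D\ge1$, we may assume that $q$ is large.

For $b\in\{\pm1\}^q$, define a cloud $\mathbf Z_b$ as follows. For each triple $e$ and each $s\in\{\pm1\}^e$ with product $b_e$, include a point with position $s_j$ in view $j\in e$ and position $0$ in all other views. Complete these $4q$ points with zero points. Put
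$$C=\Big\{\Big(\prod_{j\in e}\varepsilon_j\Big)_e:\varepsilon\in\{\pm1\}^{q/2}\Big\}.$$
Multiplying $b$ by an element of $C$ preserves the orbit of $\mathbf Z_b$. Flipping one entry of $b$ can be done by negating four entries of the cloud, which moves it by $4$.

We claim that $\operatorname{dist}(\mathbf Z_b,\mathbf Z_{b'})^2$ is at least the Hamming distance from $bb'$ to $C$. Take optimal $\theta,\pi$, and let $\varepsilon_j$ be the sign of $\operatorname{Re}\theta_j$, with either choice at zero. Suppose a point $(e,s)$ is matched at distance less than $1$. Its partner has the same zero pattern, so it is some $(e,s')$ with $|s_j-\theta_js'_j|<1$ for $j\in e$. Then $\varepsilon_j=s_js'_j$ on $e$, and $\prod_{j\in e}\varepsilon_j=b_eb'_e$. Every triple violating this equation thus contributes at least $1$, which proves the claim.

We have $|C|\le2^{q/2}$, and a Hamming ball of radius $q/10$ has at most $2^{0.47q}$ elements. For independent uniform $b,b'$ and large $q$, it follows that
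$$\mathbb E\operatorname{dist}(\mathbf Z_b,\mathbf Z_{b'})^2\ge q/20.$$

The function $\phi(b)=\Phi(\mathbf Z_b)$ is $C$-invariant. Its Fourier coefficient at a set $S$ of columns vanishes unless those columns sum to zero, which forces $S=\emptyset$ or $|S|>\gamma q$. Write $b^{(e)}$ for $b$ with entry $e$ flipped. By (1) and Parseval's identity,
$$16qD^2\ge\sum_e\mathbb E\|\phi(b)-\phi(b^{(e)})\|^2=4\sum_S|S|\,\|\widehat\phi(S)\|^2\ge2\gamma q\,\mathbb E\|\phi(b)-\phi(b')\|^2\ge\frac{\gamma q^2}{10}.$$
Hence $D^2\ge\gamma q/160$. ∎
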